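# Filter-Guided ADMM with Nondecreasing Penalties Needs Order $\epsilon^{-3}$ Sweeps in the Worst Case, with an Application to Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract** Baraldi, Leyffer, and Wild guide the alternating direction method of multipliers (ADMM) with a filter on the constraint violation and the first-order error. We determine what this safeguard costs on smooth problems with a slack block, when feasibility is restored by their line search. Suppose that the penalty never decreases and grows by at least a fixed factor after each restoration. On a two-variable problem, every such method needs $\Omega(\epsilon^{-3})$ sweeps to find an $\epsilon$-KKT point, however it chooses penalties, inner iteration counts, and restoration times. Unguided ADMM needs $O(\epsilon^{-2})$.

The exponent is sharp for bounded data, multiaffine constraints with injective blocks, and a large enough initial penalty. In that setting their method attains it if the penalty growth factor is capped, and allowing penalty decreases recovers $O(\epsilon^{-2})$. For nonnegative matrix factorization, their method needs $\Omega(\delta^{-1/2})$ sweeps to leave a full-rank zero-gradient point from an infeasible primal-dual start at distance $\delta$. On a $2\times2$ example, unguided ADMM needs $O(\log(1/\delta))$.

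**Keywords** ADMM, filter methods, augmented Lagrangian, worst-case complexity, lower bounds

**Mathematics Subject Classification** 90C26, 90C30, 90C60

## 1 Introduction

We study the cost of solving

$$\min_{x=(u,z)}\ g(u)+h(z)\quad\text{s.t.}\quad c(x):=z-G(u)=0,\quad u\in\mathcal U, \tag{1}$$

where $g,h,G$ are twice continuously differentiable, $u=[u_1;\dots;u_p]$ ranges over a product $\mathcal U$ of closed boxes, and the slack block $z\in\mathbb R^m$ is free. Baraldi, Leyffer, and Wild [1] proposed ADMM-F, a version of ADMM that updates the multiplier only at points accepted by a filter. When the filter blocks progress, the method restores feasibility and raises the penalty. Their factorization and spectrum models have the form (1). They give no complexity bound, and they name the restriction to increasing penalties as a topic for further work.

We show that this restriction, combined with the filter, costs a factor $1/\epsilon$. Our results are as follows.

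1. Every method that uses this filter and the restoration line search of [1], never lowers the penalty, and raises it by at least a fixed factor after restoration needs $\Omega(\epsilon^{-3})$ steps in the worst case. This holds for exact sweeps from every start in a fixed set (Theorem 3.1), and for arbitrary Armijo block steps from one nearly feasible start (Theorem 3.2).
2. With the penalty update of [1], evaluated on the last sweep before restoration, ADMM-F can need $\Omega(\epsilon^{-4})$ sweeps (Theorem 3.3).
3. Under the regularity conditions of Problem Assumption 4.1, capping that update gives $O(\epsilon^{-3})$ sweeps (Theorem 4.1). Removing the filter, or allowing penalty decreases, gives $O(\epsilon^{-2})$ (Proposition 4.1).
4. Started infeasibly near a full-rank zero-gradient point of a nonnegative matrix factorization (NMF) problem, ADMM-F moves away at most quadratically in the number of sweeps (Theorem 5.1). Unguided ADMM can move away exponentially fast.

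The first result has a simple cause. On a long, shallow slope the first-order error has little room to decrease, so the filter demands ever smaller constraint violations. This nearly freezes the multiplier. The method then acts as a quadratic penalty method and needs a penalty of order $1/\epsilon$ to advance.

### 1.1 Background

With a slack block and a sufficiently large fixed penalty, nonconvex ADMM decreases the augmented Lagrangian [13, 18] and finds an $\epsilon$-KKT point in $O(\epsilon^{-2})$ iterations [14]. The descent argument, which we reuse in Section 4, extends to bilinear and multiaffine constraints [9, 11]. For linear constraints without a slack block, a proximal ADMM with increasing penalties has an $O(\epsilon^{-3})$ upper bound [15]. Upper bounds for general augmented Lagrangian methods also deteriorate when the penalty is unbounded [2, 10]. These results do not show that a large penalty is forced.

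Filters were introduced in [6]. The sloping envelope appears in [5], and filters for augmented Lagrangians in [8, 16]. The closest earlier works are [1] and the method of Leyffer and Vanaret [16] on which it builds. Their analyses are asymptotic, and we know of no published worst-case bound for either method.

The standard lower bound for smooth nonconvex minimization is $\Omega(\epsilon^{-2})$ [3], and we borrow the device of a long shallow slope from [4]. Method-specific lower bounds for linearized augmented Lagrangian schemes appear in [17]. Our instances differ in being easy for fixed-penalty ADMM, so the extra factor is due to the guidance. Hong, Lee, and Razaviyayn [12] show that a gradient version of ADMM avoids strict saddles almost surely. Section 5 concerns the speed of escape once a filter is present.

### 1.2 Notation

Norms are Euclidean or Frobenius. The indices $k,l$ count outer iterations. We write $\mathcal X=\mathcal U\times\mathbb R^m$, and $\phi(u)=g(u)+h(G(u))$ for the objective on the feasible set. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the fixed parameters of the method and of the problem class, but not on $\epsilon$ or $\delta$.

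### 1.3 Roadmap

Section 2 defines the methods. Section 3 proves the lower bounds, and Section 4 the upper bounds. Section 5 treats NMF.

## 2 Filter-Guided Methods

The augmented Lagrangian of (1) is

$$\mathcal L_\rho(x,y)=g(u)+h(z)-y^Tc(x)+\tfrac\rho2\|c(x)\|^2 .$$

A *sweep* minimizes it exactly over $u_1,\dots,u_p,z$, in that order. The *trial pair* of a sweep that ends at $x$ is $(x,y-\rho c(x))$. *Unguided ADMM* keeps $\rho$ fixed and accepts every trial pair.

### 2.1 Optimality, Feasibility, and Acceptance

As in [1], let

$$\eta=\|c(x)\|,\qquad \omega=\big\|\operatorname{proj}_{\mathcal X}\big(x-\nabla_x\mathcal L_0(x,y)\big)-x\big\| .$$

The pair $(x,y)$ is *$\epsilon$-KKT* if $\eta,\omega\le\epsilon$. We write $\eta_k,\omega_k$ for the values at the outer iterate $(x_k,y_k)$.

**Definition 2.1 (Acceptance)** Fix $\beta,\gamma\in(0,1)$. The filter holds the pairs $(\eta_l,\omega_l)$ with $\eta_l>0$ from all outer iterates so far, including the start. A point is *acceptable* if, for every entry,

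$$\eta\le\beta\eta_l\qquad\text{or}\qquad\omega\le\omega_l-\gamma\eta. \tag{2}$$

Dominated entries are discarded, which does not change this test.

The next lemma quantifies the usual argument that a sloping filter forces feasibility [5, 16]. We call an interval $(\beta t,t]$ with $t>0$ a *level*.

**Lemma 2.1 (Capacity of a Level)** *At most $1+w/(\beta\gamma t)$ outer iterates have $\eta_k\in(\beta t,t]$ and $\omega_k\le w$.*

*Proof* If $l<k$ are two such indices, then $\eta_k>\beta\eta_l$. By (2), $\omega_k\le\omega_l-\beta\gamma t$. Since $\omega\ge0$, the count follows. □

### 2.2 The Algorithm Class

Algorithm 1 leaves the design choices open. They may be made with full knowledge of the problem and of $\epsilon$.

**Algorithm 1: Filter-guided method.** Given $(x_0,y_0)$, $\rho_0>0$, and $\zeta>1$, repeat for $k=0,1,\dots$:

1. From $x_k$, take one or more inner steps on $\mathcal L_{\rho_k}(\cdot,y_k)$, reaching $x=(u,z)$.
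2. Optionally *restore*: replace $z$ by $G(u)+\theta c(x)$ for some $\theta\in[0,1]$.
3. Set $x_{k+1}=x$ and $y_{k+1}=y_k-\rho_kc(x_{k+1})$. This pair must be acceptable.
4. Choose $\rho_{k+1}\ge\rho_k$, with $\rho_{k+1}\ge\zeta\rho_k$ if Step 2 was used.

Inner steps are sweeps, except in Section 3.2. Step 2 is the line search of [1, Section 5.1]. The penalties at successive restorations grow geometrically, so the restorations with $\rho_k\in[r,R]$ satisfy

$$\textstyle\sum 1/\rho_k=O(1/r),\qquad \sum\rho_k=O(R). \tag{3}$$

By *ADMM-F* we mean the cyclic minimization version of [1, Algorithm 2]. It ends Step 1 at the first acceptable trial pair. It restores if an unacceptable trial pair satisfies

$$\text{(a)}\ \ \eta\ge\beta U\qquad\text{or}\qquad\text{(b)}\ \ \omega\le\epsilon\ \text{ and }\ \eta\ge\beta\eta_{\min}. \tag{4}$$

Here $U=\max(\omega_l/\gamma,\beta\eta_l)$ for the entry with the smallest $\omega_l$, and we take $\eta_{\min}$ to be the smallest $\eta$ in the filter. The penalty changes only after restoration. The update in [1, (15)] multiplies it by

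$$\max\big(1.1,\ \eta^2/\Delta\big). \tag{5}$$

We read $\Delta$ as the decrease of $\mathcal L_\rho$ in the last sweep, and $\eta$ as the violation at either end of that sweep.

**Lemma 2.2 (Bounded Multipliers)** *Suppose that the inner steps are sweeps, $\|\nabla h\|\le\Lambda$, and $\|y_0\|\le\Lambda$. Then $\|y_k\|\le\Lambda$ for all $k$, and every sweep ends with $\eta\le2\Lambda/\rho$.*

*Proof* Minimization in $z$ gives $y_k-\rho c(x)=\nabla h(z)$ at the end of a sweep. Hence $y_{k+1}$ is a convex combination of $y_k$ and a value of $\nabla h$. Both claims follow. □

## 3 Lower Bounds

Our instances have two scalar variables:

$$\min_{u,z\in\mathbb R}\ \phi(u)+\cos u-\cos z\quad\text{s.t.}\quad z-u=0, \tag{6}$$

where $|\phi'|,|\phi''|\le0.1$. The cosines cancel on the feasible line, but they make the natural multiplier estimate $\sin z$ oscillate along it. We assume $\rho_0\ge10$, so both block subproblems are strongly convex. The main choice of $\phi$ is

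$$\phi_\epsilon(u)=-5\sin(\epsilon u).$$

Since $\phi'(u)=\partial_u\mathcal L_0+\partial_z\mathcal L_0+\sin u-\sin z$, every $\epsilon$-KKT pair satisfies

$$|\phi'(u)|\le(\sqrt2+1)\epsilon<2.5\epsilon. \tag{7}$$

For $\phi_\epsilon$ this gives $|u|>\pi/(3\epsilon)$. Thus $|u|,|z|>1+1/\epsilon$ when $\epsilon$ is small.

### 3.1 Cyclic Minimization

Let $|y_0|\le1$. The optimality conditions of a sweep from $(u,z)$ to $(u^+,z^+)$ give

$$\rho(z^+-u^+)=y-\sin z^+,\qquad \rho(z-z^+)=\phi'(u^+)+\sin z^+-\sin u^+. \tag{8}$$

By Lemma 2.2, $|y|\le1$, and the trial pair satisfies

$$\eta\le2/\rho,\qquad \omega=\rho|z^+-z|\le|\phi'(u^+)|+\eta. \tag{9}$$

A sweep therefore moves $z$ by at most $0.03$, and a restoration moves it by at most $2/\rho\le0.2$. By (3), all restorations together move it by $O(1)$.

**Lemma 3.1 (Crossing a Shallow Slope)** *Apply Algorithm 1 to (6) with $\rho_0\ge10$ and $|y_0|\le1$. Suppose that $|\phi'|\le5\epsilon$ on $[a-1,b+1]$, where $\epsilon^{-1/2}\le b-a\le\epsilon^{-1}$. If $\epsilon$ is small enough in terms of $\beta,\gamma,\zeta$, then $z$ needs at least $(b-a)/(1000\epsilon^2)$ sweeps to cross $[a,b]$ in either direction.*

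*Proof* Changing the signs of $u,z,y$ only reflects $\phi$, so consider a crossing from left to right. Restrict attention to the part of the run between the last time $z\le a$ and the arrival at $z\ge b$. We may assume that it has at most $\epsilon^{-3}$ sweeps. Put $\bar\rho=1/(20\epsilon)$, and call this part *early* while $\rho\le\bar\rho$.

*The multiplier has early total variation $O(\log(1/\epsilon))$.* Each update changes $y$ by at most $\min(2,\bar\rho\eta)$. There are $O(\log(1/\epsilon))$ early restorations, so their updates obey the claimed bound. Updates with $\eta\le\epsilon^4$ contribute $O(1)$ in total.

The remaining iterates lie in $O(\log(1/\epsilon))$ levels, and they satisfy $\omega\le5\epsilon+\eta$ by (9). By Lemma 2.1, the level $(\beta t,t]$ contributes at most

$$\Big(1+\frac{5\epsilon+t}{\beta\gamma t}\Big)\min(2,\bar\rho t)\le2+\frac{2+5\epsilon\bar\rho}{\beta\gamma}=O(1).$$

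*Each period crossed early needs a restoration or a variation of at least $1/4$ in $y$.* Suppose that neither occurs between the first passages of $z$ through $2\pi i$ and $2\pi(i+1)$. During that time, either $y\ge-1/8$ throughout or $y\le1/8$ throughout.

In the first case, consider the first sweep with $z^+\ge2\pi i+7\pi/4$. It overshoots this value by at most $0.03$, so $\sin z^+\le-0.68$. By (8) and (9), $0.55/\rho\le z^+-u^+\le0.2$. The cosine is at least $0.55$ on $[u^+,z^+]$, and hence

$$\sin z^+-\sin u^+\ge0.3/\rho>5\epsilon .$$

Now (8) gives $z^+<z$, which contradicts the choice of the sweep.

In the second case, use the first sweep with $z^+\ge2\pi i+3\pi/4$. Then $0.55/\rho\le u^+-z^+\le0.2$, and the cosine is at most $-0.7$ on $[z^+,u^+]$. The same contradiction follows.

*The rest of the crossing is slow.* By the two claims, $z$ advances only $O(\log(1/\epsilon))$ in the early part. Afterwards, by (9), each sweep moves it by at most

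$$(5\epsilon+2/\bar\rho)/\bar\rho=900\epsilon^2 .$$

Restorations add $O(1)$ in total. The number of sweeps is thus at least $(b-a-O(\log(1/\epsilon)))/(900\epsilon^2)$. □

**Theorem 3.1 (Lower Bound for Sweeps)** *Fix $\beta,\gamma,\zeta$. For all sufficiently small $\epsilon$, the following hold for every run of Algorithm 1 on (6) with $\rho_0\ge10$ and $|z_0|,|y_0|\le1$.*

1. *For $\phi=\phi_\epsilon$, at least $10^{-3}\epsilon^{-3}$ sweeps are needed to reach an $\epsilon$-KKT pair.*
2. *For the single bounded analytic function with $\phi(0)=0$ and*
$$\phi'(u)=-0.01\,(1+u^2)^{-1/2}\log^{-2}(3+u^2),$$
*the number of sweeps needed is $\Omega(\epsilon^{-3}\log^{-2}(1/\epsilon))$.*

*Proof* In case 1, $z$ must cross $[1,1+1/\epsilon]$ or its reflection, and Lemma 3.1 applies.

In case 2, $|\phi'|$ is even and decreasing in $|u|$. Define $b>0$ by $|\phi'(b+1)|=2.5\epsilon$, and put $a=2b/3$. Then $b=\Theta(\epsilon^{-1}\log^{-2}(1/\epsilon))$ and $|\phi'(a-1)|/\epsilon\to3.75$. By (7), $z$ must cross $[a,b]$ or its reflection. Apply Lemma 3.1 again. □

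**Remark 3.1** The condition $\rho_0\ge10$ is a normalization. A run on the objective multiplied by $\lambda\in(0,1]$ is a run on (6) with $\rho/\lambda$, $y/\lambda$, and $\gamma/\lambda$, and the proof allows any $\gamma>0$. In case 1, the bounds $|u|,|z|\le2/\epsilon$ can be added to obtain the compactness assumed in [1]. They play no role before the crossing is complete.

### 3.2 Projected Gradient and Other Armijo Steps

The method of [1] may also use cyclic or greedy projected gradient steps. To cover them, call a change $d$ in one variable of (6) an *Armijo step* if it decreases $\mathcal L_\rho$ by

$$\Delta\ge\sigma|\partial\mathcal L_\rho|\,|d|. \tag{10}$$

Here $\partial\mathcal L_\rho$ is the derivative in that variable before the step, and $\sigma\in(0,1/3]$ is fixed. The second derivative in either variable lies in $[0.89\rho,1.11\rho]$. Exact minimization therefore satisfies (10), and every Armijo step satisfies

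$$|d|\le3|\partial\mathcal L_\rho|/\rho,\qquad\Delta\ge\sigma\rho d^2/3. \tag{11}$$

**Theorem 3.2 (Lower Bound for Armijo Steps)** *Apply Algorithm 1 to (6) with $\phi=\phi_\epsilon$, $\rho_0\ge10$, and $(u_0,z_0,y_0)=(0,\epsilon^4,0)$. Let the inner steps be arbitrary Armijo steps, in any order. Then $\Omega(\epsilon^{-3})$ steps are needed to reach an $\epsilon$-KKT pair.*

*Proof* Suppose that $|u|$ first exceeds $1/\epsilon$ at step $N\le\epsilon^{-3}$, and stop the run there.

*A budget for the multiplier.* We have $\eta_0=\epsilon^4$ and $\omega_0\le6\epsilon$. By (2), an iterate with $\eta_k>\epsilon^4$ has $\omega_k\le6\epsilon$ and $\eta_k\le6\epsilon/\gamma$. These iterates occupy $O(\log(1/\epsilon))$ levels. By Lemma 2.1, their violations sum to $O(\epsilon)$ in each level. The other violations sum to at most $(N+1)\epsilon^4$. Hence, for some $B=\Theta(\epsilon\log(1/\epsilon))$,

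$$\sum_k\eta_k\le B,\qquad s_k:=\frac{|y_k|}{\rho_k}\le\sum_{l=1}^{k}\eta_l\frac{\rho_{l-1}}{\rho_k}\le B. \tag{12}$$

Put $\bar\rho=c_0/\epsilon$, with $c_0\le1$ to be chosen. Call the run *early* while $\rho\le\bar\rho$. Note that $\bar\rho B^2=o(1)$. In the early part, $y$ and $\log\rho$ have total variation $O(\log(1/\epsilon))$.

*The augmented Lagrangian has bounded early variation.* We have

$$\mathcal L_\rho-\phi(u)=\cos u-\cos z-yc+\tfrac\rho2c^2,\qquad|\cos u-\cos z|\le|c|. \tag{13}$$

By (12), the left side is always at least $-1/\rho-\rho B^2$. Just after a restoration, $|c|\le B$, so it is at most $1/\rho+2\rho B^2$. By (3), early restorations therefore raise $\mathcal L_\rho$ by $O(1)$ in total.

Early multiplier and penalty updates raise it by $O(\bar\rho B^2)$, and inner steps do not raise it. It starts below $1$ and stays above $-6$. For small $\epsilon$, its early total variation is thus at most a constant $V$ that depends only on $\zeta$. Set $c_0=1/(200V+100)$.

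*The early part stays in $|u|<1/(2\epsilon)$.* Suppose that $u$ reaches $1/(2\epsilon)$; the negative case is symmetric. For $v\in(0,1/(2\epsilon)]$, let $S(v)$ be the state just before the first step that brings $u$ to at least $v$. By (10),

$$\int_0^{1/(2\epsilon)}\big|\partial_u\mathcal L_\rho(S(v))\big|\,dv\le V/\sigma .$$

Call $v$ *good* if the integrand is at most $0.01$. The other points have measure $O(1)$. If $v$ is good, (11) shows that the value of $u$ in $S(v)$ is within $0.01$ of $v$.

For at least $1/(15\epsilon)$ integers $i$, there are good points within $0.01$ of each of $2\pi i$, $2\pi i+\pi/2$, and $2\pi i+3\pi/2$. The corresponding triples of states occupy disjoint time intervals. By averaging, there is a triple across which $\mathcal L_\rho$ varies by at most $60V\epsilon$, while $y$ and $\log\rho$ vary by $O(\epsilon\log(1/\epsilon))$. Across this triple, $\phi$ varies by at most $25\epsilon$.

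In each of the three states, the quantity

$$e:=\rho c-(y-\sin u)=\phi'(u)-\partial_u\mathcal L_\rho$$

satisfies $|e|\le0.02$. Taylor's theorem in (13) gives, for some $\xi$,

$$\rho(\mathcal L_\rho-\phi)=-\tfrac12(y-\sin u)^2+\tfrac12e^2+\frac{\cos\xi}{2\rho}(y-\sin u+e)^2 .$$

Since $\rho\ge10$ and $y^2/\rho=o(1)$, the last two terms total at most $0.06$ in absolute value. Since $|y|=O(\log(1/\epsilon))$, replacing $y$ and the leading factor $\rho$ by their values in the first state causes an error $o(1)$.

In the first state, $|\sin u|\le0.02$. In one of the other two, $|\sin u|\ge0.99$ and $y\sin u\le0$. Between these states, $\frac12(y-\sin u)^2$ changes by at least $0.48$. Consequently

$$\frac1{3\rho}\le(60V+25)\epsilon,$$

which contradicts $\rho\le c_0/\epsilon$.

*The rest of the run is slow.* The later steps in $u$ have total length $D\ge1/(2\epsilon)$. In a later outer iteration $k$, put $\Psi=(\mathcal L_{\rho_k}-\phi)/\rho_k$. By (12) and (13), its inner loop starts with $\Psi=O(B\eta_k)$. If no restoration follows, the loop ends with $\Psi=O(B\eta_{k+1})$.

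For loops followed by restoration, and for the last loop, we use $\Psi\ge-\frac12(1/\rho_k+s_k)^2$. By (3) and (12), the sum of $1/\rho_k+s_k$ over these loops is $O(B)$. The net decreases of $\Psi$ over all later inner loops therefore sum to at most $O(B^2)$.

Using (11), $|\phi'|\le5\epsilon$, and the Cauchy–Schwarz inequality, we obtain

$$\frac{\sigma D^2}{3N}\le\sum\frac{\Delta}{\rho}\le O(B^2)+\frac{5\epsilon D}{\bar\rho}\le\frac{6\epsilon D}{\bar\rho}.$$

The last inequality holds because $B^2=o(\epsilon)$. Thus $N\ge\sigma c_0/(36\epsilon^3)$. □

### 3.3 The Aggressive Penalty Update

The update (5) can overshoot the necessary penalty by another factor $1/\epsilon$.

**Theorem 3.3 (Lower Bound for the Update (5))** *Fix $\beta,\gamma$, and $\rho_0\ge10$. For all sufficiently small $\epsilon$, there is a start of norm $O(1)$ from which ADMM-F with (5) needs at least $\epsilon^{-4}/20$ sweeps to reach an $\epsilon$-KKT pair of (6) with $\phi=\phi_\epsilon$.*

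*Proof* Take $z_0=y_0=0$, and let $u_0\in[\beta^{-2},\beta^{-2}+2\pi]$ solve $\sin u_0=\phi'(u_0)$. Then $\omega_0=0$ and $\beta U\ge1$. By (9), condition (4a) cannot hold while this entry is in the filter.

In this proof, let $j$ count sweeps, and write $\rho=\rho_0$. The first trial pair is accepted, so the multiplier becomes $\sin z_1$. Expanding (8) gives

$$z_1=\frac{5\rho\epsilon}{\rho^2-1}+O(\epsilon^3),\qquad z_2=2z_1+O(\epsilon^3).$$

Hence $\eta_1=\Theta(\epsilon)$, $\eta_2=\eta_1+O(\epsilon^3)$, and $\omega_1=5\epsilon+\eta_1+O(\epsilon^3)$.

With the multiplier fixed, the map $z\mapsto z^+$ is increasing. So $z_j$ increases throughout the second inner loop. It stays below $\pi/2$. Indeed, at a first index with $z_j\ge\pi/2$, we would have $0.9/\rho\le u_j-z_j\le0.1$ and

$$\sin z_j-\sin u_j\ge1-\cos(0.9/\rho)>5\epsilon .$$

Then (8) would give $z_j<z_{j-1}$.

It follows that $\eta_j=(\sin z_j-\sin z_1)/\rho\ge\eta_2>\beta\eta_1$ for $j\ge2$. We also have $\omega_j>\omega_1-\gamma\eta_j$. This is clear if $\gamma\eta_j>\omega_1$. Otherwise $u_j,z_j=O(\epsilon)$, and it follows from $\omega_j=5\epsilon+\eta_j+O(\epsilon^3)$. Every trial pair of the second loop is therefore rejected.

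The increasing sequence $z_j$ is bounded, so some sweep has $\omega_j=\rho(z_j-z_{j-1})\le\epsilon$. The first such sweep triggers (4b). There, (8) forces $\sin u_j<\sin z_j$, so $u_j>\pi/2$ and $z_{j-1},z_j>1$. Thus $\eta_{j-1},\eta_j\ge0.8/\rho$.

By (8), this sweep moves $z$ by at most $\epsilon/\rho$ and $u$ by at most $1.1\epsilon/\rho$. Hence $\Delta\le2\epsilon^2/\rho$, and (5) raises the penalty to at least $0.3\epsilon^{-2}$. By (9), each later sweep moves $z$ by at most $18\epsilon^3$. These sweeps must still cover a distance $1/\epsilon-O(1)$. □

## 4 Sufficient Decrease and Upper Bounds

**Problem Assumption 4.1 (Bounded Data and Injective Blocks)** *The following hold on $\mathcal X$.*

- *The gradients of $g$ and $h$ are $L$-Lipschitz.*
- *The quantities $|g|,|h|,\|\nabla g\|,\|\nabla h\|,\|G'\|,\|G''\|$ are at most $\Lambda$.*
- *The map $G$ is affine in each block, and $\|\partial_iG(u)v\|\ge\mu\|v\|$ for all $i,u,v$, where $\mu>0$.*

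*Moreover, $\|y_0\|\le\Lambda$ and $\rho_0\ge\max(4L,2L/\mu^2)$.*

The instances of Section 3 satisfy this assumption with $L=2$, $\Lambda=6$, $\mu=1$, and $\rho_0=10$. In this section we stop as soon as an outer iterate or a trial pair is $\epsilon$-KKT. The filter already computes both residuals at these points.

**Lemma 4.1 (Sufficient Decrease)** *Under Problem Assumption 4.1, a sweep from $x$ to $x^+$ with $\rho\ge\rho_0$ and $\|y\|\le\Lambda$ ends with $|\mathcal L_\rho|=O(1)$ and $\omega=O(1)$. Its decrease $\Delta$ satisfies*

$$\rho\|x^+-x\|^2=O(\Delta),\qquad\omega^2=O(\rho\Delta). \tag{14}$$

*All constants are independent of $\rho$. If the sweep starts with $y=\nabla h(z)$, then also*

$$\rho\eta^2\le\Delta/6. \tag{15}$$

*Proof* The first claims follow from $y-\rho c(x^+)=\nabla h(z^+)$. The block subproblems are strongly convex, with modulus $\rho\mu^2/2$ in $u_i$ and $3\rho/4$ in $z$. This gives the first bound in (14).

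The projected gradient of block $i$ vanishes just after its update. During the rest of the sweep, $\nabla_i\mathcal L_\rho=\nabla_ig+\partial_iG^T(y-\rho c)$ changes by at most

$$\big(L+\Lambda^2+\rho\Lambda(1+\Lambda)\big)\|x^+-x\| .$$

Projections are nonexpansive, so the second bound follows.

Finally, if $y=\nabla h(z)$, then $\rho\eta\le L\|z^+-z\|$. Therefore $\rho\eta^2\le\rho\|z^+-z\|^2/16\le\Delta/6$. □

The decrease in (14) is quadratic in $\omega$. We do not use the first-power inequality [1, (13)], which cannot hold uniformly near the minimizer of a positive definite quadratic.

**Theorem 4.1 (Matching Upper Bound)** *Let Problem Assumption 4.1 hold. Suppose that each restoration multiplies the penalty by a factor in a fixed interval $[\zeta,\bar\zeta]$, with $\zeta>1$. Then ADMM-F finds an $\epsilon$-KKT pair in $O(\epsilon^{-3})$ sweeps.*

*Proof* Consider the run before an $\epsilon$-KKT pair appears. No filter entry is $\epsilon$-KKT, so $U>\beta\epsilon$. Either condition in (4) then implies $\eta>\beta^2\epsilon$. By Lemma 2.2, restoration occurs only while $\rho<2\Lambda/(\beta^2\epsilon)$. Thus every penalty is $O(1/\epsilon)$.

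Fix a maximal stretch with constant penalty $\rho$. Its accepted trial pairs have $\omega=O(1)$. Those with $\eta>0$ lie in the levels with right endpoints $t_i=2\Lambda\beta^i/\rho$, $i\ge0$. By Lemma 2.1, level $i$ holds $O(1/t_i)$ of them. Hence only $O(1/\epsilon)$ have $\eta>\epsilon$, and their multiplier updates raise $\mathcal L_\rho$ by a total of

$$\textstyle\sum\rho\eta_k^2=O\big(\rho\sum_it_i\big)=O(1).$$

Since $\mathcal L_\rho$ is bounded at the end of each sweep, the sweeps after the first have total decrease $O(1)$. By (14), only $O(\rho\epsilon^{-2})$ of them end with $\omega>\epsilon$.

Any other sweep ends with $\omega\le\epsilon<\eta$. If its trial pair is unacceptable, then $\eta>\beta\eta_{\min}$, and (4b) ends the stretch. Otherwise it is one of the $O(1/\epsilon)$ accepted pairs counted above.

The stretch therefore has $O(\rho\epsilon^{-2})$ sweeps. Summing over the geometrically increasing penalties gives $O(\epsilon^{-3})$. □

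Both the filter and the monotone penalty are needed for the lower bound. The first part of the next result is the known argument of [13, 14].

**Proposition 4.1 (Recovering the Exponent Two)** *Under Problem Assumption 4.1, each of the following finds an $\epsilon$-KKT pair in $O(\epsilon^{-2})$ sweeps:*

1. *unguided ADMM with penalty $\rho_0$;*
2. *a method that obeys every rule of Algorithm 1 except that it may lower the penalty after an iteration without restoration.*

*Proof* For part 1, (15) holds from the second sweep on. Each such iteration, including its multiplier update, lowers $\mathcal L_{\rho_0}$ by at least $5\Delta/6$. By (14) and (15), $\Delta=\Omega(\epsilon^2)$ unless the trial pair is $\epsilon$-KKT. Since $\mathcal L_{\rho_0}$ is bounded along the run, the claim follows.

For part 2, alternate two kinds of outer iteration, each with one sweep. The first uses the penalty $\rho_0$ and restores with $\theta=0$. Its result is feasible and hence acceptable. The second uses a penalty $R\ge\max(\zeta\rho_0,\epsilon^{-6})$ so large that $2\Lambda/R\le\beta\eta_l$ for all filter entries. Its trial pair is acceptable by Lemma 2.2, whose proof does not use monotone penalties.

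A sweep of the second kind starts at a feasible point, so its decrease is $O(1)$. By (14), it moves $x$ by $O(\epsilon^3)$. The next sweep therefore starts with $y=\nabla h(z)$ and $\mathcal L_{\rho_0}=\phi(u)+O(\epsilon^3)$. That sweep ends by minimizing in $z$, so (15) gives

$$\phi(u^+)\le\mathcal L_{\rho_0}(x^+,y)+\tfrac{\rho_0+L}2\eta^2\le\phi(u)-\tfrac56\Delta+O(\epsilon^3).$$

Until a trial pair is $\epsilon$-KKT, each two iterations lower the bounded function $\phi$ by $\Omega(\epsilon^2)$. □

## 5 Nonnegative Matrix Factorization

The filter also slows the main application of [1]. For fully observed data $M$ and inner dimension $K$, the problem is

$$\min_{X,Y,Z}\ \tfrac12\|Z-M\|^2\quad\text{s.t.}\quad Z=XY,\quad X,Y\ge0, \tag{16}$$

with sweep order $X,Y,Z$. Let $P^*=X^*Y^*$ have rank $K$, and suppose that the gradient of $\frac12\|XY-M\|^2$ vanishes at $(X^*,Y^*)$. The associated multiplier $y^*=P^*-M$ then satisfies $y^*P^{*T}=0$ and $P^{*T}y^*=0$.

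**Theorem 5.1 (Slow Escape)** *Apply ADMM-F to (16) with any $\rho_0>0$ and any penalty factors of at least $\zeta>1$. There are constants $C,r>0$, depending only on $M,P^*,\rho_0,\gamma,\zeta$, with the following property. Suppose that $\eta_0>0$ and*

$$\eta_0,\ \ \omega_0,\ \ \|X_0Y_0-P^*\|,\ \ \|y_0-y^*\|\ \le\ \delta .$$

*If $n\ge1$ and $Cn^2\delta\le r$, then $\|XY-P^*\|\le Cn^2\delta$ after each of the first $n$ sweeps.*

*Proof* By (2), every outer iterate has $\eta\le\delta/\gamma$, and hence $U\le\delta/\gamma$. By (4a), every sweep starts with $\eta\le\delta/\gamma$. It also ends with this bound unless restoration follows. During the first $n$ sweeps, with $\rho$ the current penalty,

$$\|y-y^*\|\le\delta+n\rho\delta/\gamma. \tag{17}$$

Write $P=XY$ and $d=\|P-P^*\|$. For small $d$, the matrix $P$ has rank $K$, a bounded pseudoinverse $P^\dagger$, and the same row space as $Y$. The projector $\Pi=P^T(P^\dagger)^T$ onto this space satisfies

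$$\|y^*\Pi\|=\|y^*(P-P^*)^T(P^\dagger)^T\|=O(d).$$

The $X$ update replaces $P$ by the projection of $(Z-y/\rho)\Pi$ onto the convex cone $\{X'Y:X'\ge0\}$. This cone contains $P$, so the update moves $P$ by at most

$$\|(Z-P-y/\rho)\Pi\|=O(n\delta+d/\rho).$$

The transposed argument applies to the $Y$ update. As long as $d$ and $n\delta$ are below a constant $r$, each sweep thus satisfies

$$d^+\le(1+C_1/\rho)\,d+C_1n\delta. \tag{18}$$

The $Z$ update gives $(1+\rho)(Z-P)=(y-y^*)-(P-P^*)$. By (17), a sweep that is not followed by restoration therefore ends with

$$d\le C_2\,\rho n\delta, \tag{19}$$

where we take $C_2\ge1$.

Now fix $j\le n$. Among the first $j$ sweeps, take the last one that has $\rho\le n$ and is not followed by restoration. If there is none, take the starting point. At that point $d\le C_2n^2\delta$, by (19) or by hypothesis.

Each later sweep up to $j$ has $\rho>n$ or is followed by restoration. By (3), the sum of $1/\rho$ over these sweeps is at most a constant $C_3$. Iterating (18) shows that, after sweep $j$,

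$$d\le e^{C_1C_3}(C_1+C_2)\,n^2\delta=:Cn^2\delta .$$

Since $Cn^2\delta\le r$, induction on $j$ justifies each use of (18). □

**Example 5.1** Let $M=\operatorname{diag}(1,2)$ and $K=1$. Then $P^*=\operatorname{diag}(1,0)$ is a saddle. Start from

$$X_0=Y_0^T=(1,t)^T,\qquad Z_0=P^*,\qquad y_0=y^*,\qquad\rho_0=1,$$

with $t>0$ small. Theorem 5.1 applies with $\delta=O(t)$, so ADMM-F needs $\Omega(t^{-1/2})$ sweeps to leave a fixed neighborhood of $P^*$.

Unguided ADMM maintains $y=Z-M$, so its target $Z-y/\rho$ always equals $M$. Its factor updates are then the power method, and $Y$ is proportional to $(1,4^nt)$ after $n$ sweeps. It leaves the neighborhood in $O(\log(1/t))$ sweeps, and $XY$ converges to the global solution $\operatorname{diag}(0,2)$.

## 6 Conclusion

Under Problem Assumption 4.1, the best worst-case complexity within Algorithm 1 is $\Theta(\epsilon^{-3})$ sweeps. Better rules for raising the penalty, ending the inner loop, or triggering restoration cannot improve this order. The lower bound concerns fixed $\beta$ and $\gamma$, block descent steps, and line-search restoration. It does not cover Newton or momentum inner solvers. We also do not claim that the exponents in Theorems 3.3 and 5.1 are sharp.

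The results point to two changes. One is to let the penalty fall, although the schedule in Proposition 4.1 uses very large values and serves only as an existence proof. The other is to exempt sweeps that satisfy (15) from the filter, in the spirit of the $f$-type iterations of [7]. Under Problem Assumption 4.1 and with $y_0=\nabla h(z_0)$, every sweep passes that test, so the method reduces to unguided ADMM.
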